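\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{\large An Elementary Proof of Phase Retrieval\\
from One Bit Coded Diffraction Patterns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit a theorem of Mroueh \cite{Mro14}: a unit vector in
$\mathbb{C}^n$ can be recovered to squared error $\epsilon$, up to a global
phase, from the one bit comparisons of $O(\epsilon^{-2}\lambda^{-2}\log^3 n)$
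pairs of coded diffraction patterns, where $\lambda$ measures the reliability of
a comparison. The original proof truncates the masks, applies the matrix
Hoeffding inequality and then estimates the errors due to truncation. We replace
these steps by a count of the nonzero terms in the expected trace of a matrix
power. The whole proof takes about a page and uses no matrix concentration
inequality. It also gives an explicit constant, and improves the dependence on
the accuracy from $\epsilon^{-2}$ to $\epsilon^{-1}$.
\end{abstract}

\section{Introduction}

\subsection{The Phase Retrieval Problem and One Bit Measurements}
In diffraction imaging a detector records the intensity of the Fourier transform
of a signal $x_0\in\mathbb{C}^n$, and the phase is lost. One remedy is to
multiply the signal by several known masks and to record one \emph{coded
diffraction pattern} per mask. If the detector is noisy or saturates, the
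recorded values are unreliable, but they may still tell which of two intensities
is the larger. Mroueh \cite{Mro14} showed that such comparisons suffice: the
leading eigenvector of a matrix built from them is close to $x_0$. We answer two
questions about this result, both in the affirmative:
\begin{enumerate}\itshape
\item Simplicity: Can it be proved with basic linear algebra and probability
alone?
\item Accuracy: Does the squared error decay like $1/r$ in the number $r$ of
pairs of masks, rather than at the rate $1/\sqrt r$ obtained in \cite{Mro14}?
\end{enumerate}

\noindent\textbf{Notations:} We write $u[k]$ for the $k$-th entry of a vector
$u$, $|u|^2$ for the vector with entries $|u[k]|^2$, and $\Diag(u)$ for the
diagonal matrix with diagonal $u$. A star is a conjugate transpose, and
$\|\cdot\|$ is the Euclidean norm or the operator norm. The unitary discrete
Fourier matrix is $F$; all its entries have modulus $n^{-1/2}$. The standard
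complex Gaussian law is $\CN(0,I_n)$. For $w$ with this law, each $|w[j]|^2$ is
exponential with mean one. Throughout, $n\geq2$.

\subsection{Phase Retrieval: Previous Work}
\noindent\textbf{Coded Diffraction Patterns and PhaseLift.}
For unquantized intensities and suitable bounded random masks, Cand\`es, Li and
Soltanolkotabi \cite{CLS15} proved exact recovery by a semidefinite program from
$O(\log^4n)$ masks. This was lowered to $O(\log^2n)$ in \cite{GKK17}, and
recently to $O(\log n)$ by Huang and Li \cite{HL26}.

\medskip
\noindent\textbf{One Bit Phase Retrieval.}
Mroueh and Rosasco \cite{MR13} introduced the comparison of pairs of intensities,
and the associated spectral estimator, for independent Gaussian sensing vectors.
They drew on the work of Plan and Vershynin \cite{PV13} on one bit compressed
sensing. Domel-White and Bodmann \cite{DB19} compare projections on complementary
random subspaces, and analyze a spectral estimator with the matrix Bernstein
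inequality. Chen and Yuan \cite{CY24} obtain nearly optimal rates for Gaussian
magnitudes compared with a threshold.

\medskip
\noindent None of these results covers one bit coded diffraction patterns. For
that model, the only earlier proof we know is the one in \cite{Mro14}.

\subsection{This Paper: The Model and the Estimator}\label{sec:setup}
We work in the setting of \cite{Mro14}. Let $w_i^1,w_i^2\sim\CN(0,I_n)$,
$i=1,\dots,r$, be independent masks and put $B_i^s=F\Diag(w_i^s)$. The one bit
coded diffraction patterns of a fixed unit vector $x_0$ are
\begin{equation}\label{eq:meas}
y_i=\sign\left(\theta(|B_i^1x_0|^2)-\theta(|B_i^2x_0|^2)\right),
\qquad i=1,\dots,r,
\end{equation}
where $\sign(0)$ is any fixed value in $\{-1,0,1\}$. The unknown response
$\theta$ acts entry by entry and may depend on the frequency. It may also be
random. Its two evaluations in \eqref{eq:meas} then depend on a noise variable
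$\xi_i$, where $\xi_1,\dots,\xi_r$ are i.i.d.\ and independent of the masks. This
covers additive noise, Poisson noise, distortion and blur.

The estimator $\hat x_r$ is any unit eigenvector for the largest eigenvalue of
the Hermitian matrix
\begin{equation}\label{eq:matrix}
\hat C_r=\frac1r\sum_{i=1}^rA_i,\qquad
A_i=(B_i^1)^*\Diag(y_i)B_i^1-(B_i^2)^*\Diag(y_i)B_i^2 .
\end{equation}

\begin{remark}
Equivalently, $\hat x_r$ maximizes
$\sum_i\langle y_i,|B_i^1x|^2-|B_i^2x|^2\rangle$ on the unit sphere, as in
\cite[Definition~5]{Mro14}. The matrix printed in \cite[(24)]{Mro14} is the
entrywise conjugate of \eqref{eq:matrix}. This is a harmless slip: read
literally, that formula estimates $\overline{x_0}$, with the same error.
\end{remark}

\section{Main Results}
As in \cite{Mro14}, the sole hypothesis on $\theta$ is
\begin{equation}\label{eq:lambda}
\lambda=\E\left\langle\sign\big(\theta(E_1)-\theta(E_2)\big),\,E_1-E_2\right\rangle>0,
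\end{equation}
where $E_1,E_2\in\mathbb{R}^n$ are independent of each other and of the noise,
and have exponential entries with mean $1/n$. Since $\lambda$ is a sum over
frequencies, dependence between the entries of a single vector does not affect
it.

\begin{theorem}[Recovery from One Bit Coded Diffraction Patterns]\label{thm:main}
Let $x_0\in\mathbb{C}^n$ be a unit vector, let $r\geq1$, and assume
\eqref{eq:meas} and \eqref{eq:lambda}. With probability at least $1-n^{-2}$,
\begin{equation}\label{eq:main}
\min_{\phi\in[0,2\pi]}\|\hat x_r-e^{\mathrm{i}\phi}x_0\|^2
\leq\frac{2^{15}\lceil\log_2n\rceil^3}{\lambda^2r}.
\end{equation}
In particular, with $c=10^6$, the left side is at most $\epsilon$ with this
probability whenever
\[
r\geq\frac{c}{\epsilon\lambda^2}\log^3n .
\]
\end{theorem}

\noindent This contains \cite[Theorem~1]{Mro14}, which takes $0<\epsilon<1$ and
requires $r\geq c\,\epsilon^{-2}\lambda^{-2}\log^3n$. The response of the
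detector enters only through $\lambda$, as two examples from \cite{Mro14}
illustrate.

\begin{corollary}[Distortion and Super-Resolution]\label{cor:models}
The error in \eqref{eq:main} is at most $\epsilon$ with probability at least
$1-n^{-2}$ in each of the following cases:
\begin{enumerate}
\item $\theta$ is strictly increasing, for instance $\theta(z)=\tanh(\alpha z)$
with $\alpha>0$, and $r\geq c\,\epsilon^{-1}\log^3n$.
\item $\theta(z)[k]=|\hat h[k]|^2z[k]$ for an unknown $\hat h$ with exactly
$2f_c+1$ nonzero entries, and $r\geq c\,\epsilon^{-1}\mathrm{SRF}^2\log^3n$,
where $\mathrm{SRF}=n/(2f_c+1)$.
\end{enumerate}
\end{corollary}

\subsection{Discussion}
Like \cite{Mro14}, we compute the mean of $\hat C_r$, bound the deviation from
the mean, and pass to eigenvectors. The difficulty lies in the second step. There
the original proof has three parts:
\begin{itemize}
\item The masks are truncated, and a union bound shows that this rarely changes
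$\hat C_r$.
\item The truncated sum is bounded by the matrix Hoeffding inequality
\cite{Tro12}, whose proof rests on Lieb's concavity theorem.
\item The bias due to truncation is bounded using the mean and variance of a
maximum of exponential variables.
\end{itemize}
We need none of these. Dropping the union bound also removes a term $4r/n^3$ from
the failure probability in \cite{Mro14}, a term that is $O(n^{-2})$ only for
$r=O(n)$.

Truncation could also be avoided by quoting a matrix moment inequality such as
\cite[Theorem~A.1]{CGT12}. That moves the work into symmetrization and the
noncommutative Khintchine inequality; see \cite{Tro15} for an elementary account.
Such tools are designed to capture the matrix variance, which
Theorem~\ref{thm:main} does not need. It is enough to expand a trace of order
$\log n$, discard the terms with mean zero, and bound each remaining product of
matrices by the product of their norms. One factor $\log n$ in \eqref{eq:main}
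comes from the number of terms, and two come from the size of the masks.

The ingredients are classical, and our contribution is the observation that so
crude a count gives the full theorem. The trace moment method goes back to Wigner
\cite{Wig55}. The closest precedent for our use of it is Tomczak-Jaegermann's
work on Rademacher sums in Schatten classes \cite{TJ74}. The Gaussian
decomposition along $x_0$ appears in \cite{PV13,MR13,Mro14}; we apply it to one
row at a time, which removes the matrix identities needed in \cite{Mro14}. The
bound on $\|A_i\|$ is also in \cite{Mro14}. Lemma~\ref{lem:eig} is a rank one
form of the Davis--Kahan theorem \cite{DK70}. It replaces the excess risk
comparison of \cite{Mro14} and accounts for the gain in $\epsilon$. All of these
steps are proved below.

\subsection{Roadmap}
Section~\ref{sec:analysis} states the three steps and deduces the main results
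from them. Section~\ref{sec:proofs} proves the three steps.

\section{Theoretical Analysis: Expectation and Concentration}\label{sec:analysis}
The matrices $A_i$ are i.i.d., and their mean is a multiple of the projection on
the signal.

\begin{proposition}[Correctness in Expectation]\label{pro:mean}
$\E A_i=\lambda x_0x_0^*$.
\end{proposition}

\noindent Write $Z=\hat C_r-\lambda x_0x_0^*$. The norm of $Z$ controls the error
of the estimator.

\begin{lemma}[Comparison]\label{lem:eig}
$\min_\phi\|\hat x_r-e^{\mathrm{i}\phi}x_0\|^2\leq8\|Z\|^2/\lambda^2$.
\end{lemma}

\noindent It remains to bound the moments of this norm.

\begin{proposition}[Concentration]\label{pro:conc}
For all integers $q,r\geq1$, we have $\E\|Z\|^{2q}\leq n^2\,(2^8q^3/r)^q$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q=\lceil\log_2n\rceil$. By Proposition~\ref{pro:conc} and Markov's
inequality,
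\[
\mathbb{P}\left(\|Z\|^2>2^{12}q^3/r\right)\leq n^2\,2^{-4q}\leq n^{-2}.
\]
Lemma~\ref{lem:eig} now gives \eqref{eq:main}. The last assertion follows from
$q\leq3\log n$ and $27\cdot2^{15}<10^6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
A frequency $k$ at which $\theta$ is strictly increasing contributes
$\E|E_1[k]-E_2[k]|=1/n$ to $\lambda$. A frequency at which $\theta$ vanishes has
a constant sign and contributes $0$. Hence $\lambda=1$ in the first case and
$\lambda=1/\mathrm{SRF}$ in the second.
\end{proof}

\section{Proofs}\label{sec:proofs}
We omit the index $i$ when only one pair of masks is involved.

\begin{proof}[Proof of Proposition~\ref{pro:mean}]
Fix a frequency $k$ and let $a_s^*$ be the $k$-th row of $B^s$, for $s=1,2$. This
frequency contributes $y[k](a_1a_1^*-a_2a_2^*)$ to $A$. Since
$|F_{kj}|=n^{-1/2}$, the vectors $a_1,a_2$ are independent with law
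$\CN(0,I_n/n)$. Write
\[
a_s=g_sx_0+v_s,\qquad g_s=x_0^*a_s .
\]
Orthogonal components of such a Gaussian vector are independent. So $v_1,v_2$ are
centered, have covariance $(I_n-x_0x_0^*)/n$, and are independent of
$(g_1,g_2,\xi)$. Therefore
\[
\E[a_sa_s^*\mid g_1,g_2,\xi]=|g_s|^2x_0x_0^*+\tfrac1n(I_n-x_0x_0^*).
\]
The $k$-th entry of $|B^sx_0|^2$ is $|g_s|^2$, so $y[k]$ is a function of
$(g_1,g_2,\xi)$. Subtracting the case $s=2$ from the case $s=1$ gives
\[
\E\big[y[k](a_1a_1^*-a_2a_2^*)\big]
=\E\big[y[k](|g_1|^2-|g_2|^2)\big]\,x_0x_0^*.
\]
As $|g_1|^2,|g_2|^2$ are independent exponentials with mean $1/n$, the scalar on
the right is the $k$-th term of \eqref{eq:lambda}. Sum over $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
Let $\mu$ be the largest eigenvalue of $\hat C_r$ and let $\rho=x_0^*\hat x_r$.
The quadratic forms of $\hat C_r$ and $\lambda x_0x_0^*$ differ by at most
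$\|Z\|$ on the unit sphere, so their maxima satisfy $|\mu-\lambda|\leq\|Z\|$. The
equation $\hat C_r\hat x_r=\mu\hat x_r$ reads
\[
\lambda(\hat x_r-\rho x_0)=Z\hat x_r+(\lambda-\mu)\hat x_r .
\]
Taking squared norms gives $\lambda^2(1-|\rho|^2)\leq4\|Z\|^2$. Finally,
\[
\min_\phi\|\hat x_r-e^{\mathrm{i}\phi}x_0\|^2=2(1-|\rho|)
\leq2(1-|\rho|^2)\leq8\|Z\|^2/\lambda^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:conc}]
Let $X_i=A_i-\E A_i$. By Proposition~\ref{pro:mean}, $Z=\frac1r\sum_iX_i$. Since
$Z$ is Hermitian,
\begin{equation}\label{eq:expand}
\E\|Z\|^{2q}\leq\E\Tr Z^{2q}
=r^{-2q}\sum_{i_1,\dots,i_{2q}=1}^r\E\Tr(X_{i_1}\cdots X_{i_{2q}}).
\end{equation}

\noindent\textbf{Bounding each term.}
Let $M_s=\max_j|w^s[j]|^2$. Since $F$ is unitary, $\|B^s\|^2=M_s$, and since
$\|\Diag(y)\|\leq1$, we get $\|A\|\leq M_1+M_2$. Thus
$\|X\|\leq M_1+M_2+\E M_1+\E M_2$. By convexity, and then by bounding a maximum
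by a sum,
\[
\E\|X\|^{2q}\leq4^{2q}\,\E M_1^{2q}\leq4^{2q}\,n\,(2q)!\leq n(8q)^{2q}.
\]
H\"older's inequality now gives, for every term of \eqref{eq:expand},
\[
|\E\Tr(X_{i_1}\cdots X_{i_{2q}})|
\leq n\,\E\big[\|X_{i_1}\|\cdots\|X_{i_{2q}}\|\big]
\leq n\,\E\|X\|^{2q}\leq n^2(8q)^{2q}.
\]

\noindent\textbf{Counting the nonzero terms.}
If an index $i$ occurs exactly once in $(i_1,\dots,i_{2q})$, the term vanishes,
because the trace is linear in $X_i$, which is centered and independent of the
other factors. Every remaining sequence has at most $q$ distinct indices, so at
least $q$ of its positions repeat an earlier index. Choose $q$ such positions, in
at most $\binom{2q}{q}\leq4^q$ ways, and fill in the sequence from left to right.
There are at most $q$ options at each chosen position, and at most $r$ at each of
the other $q$ positions. So at most $(4qr)^q$ terms are nonzero.

\medskip
\noindent\textbf{Conclusion.}
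Inserting the two bounds in \eqref{eq:expand},
\[
\E\|Z\|^{2q}\leq r^{-2q}\,(4qr)^q\,n^2(8q)^{2q}=n^2\,(2^8q^3/r)^q.\qedhere
\]
\end{proof}

\end{document}
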